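\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^\intercal}
\newcommand{\Psci}{P_{\mathrm{SCI}}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Usefulness of a Distance Measurement in Split Covariance Intersection:
A Short Algebraic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that localize themselves cooperatively rarely know how their errors are
correlated. Split Covariance Intersection (SCI) lets them use a distance
measurement safely, but it does not always improve their estimates. For one
linearized measurement with independent noise and positive definite covariance
bounds, Cros, Amblard, Prieur and Da Rocha determined exactly when SCI can
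reduce the trace or the determinant of the bound. Their proof establishes the
convexity of both costs in the SCI weight, by locating polynomial roots and
expanding in partial fractions. In this paper, the two theorems are proved
under the same assumptions without convexity and without derivatives. The
variation of the cost has the weight as a factor, and the sign of the remaining
factor can be read directly. Each proof takes a few lines and also identifies
all the weights that improve the estimate.
\end{abstract}

\section{Introduction}

Distance measurements between agents are an inexpensive aid to navigation where
satellite signals are poor. Each exchange, however, correlates the errors of
the agents involved, and a filter that neglects these correlations becomes
overconfident \cite{arambel}. As a large network cannot keep track of them, one
turns to fusion rules whose covariance bound is valid for every correlation.
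The standard ones are Covariance Intersection (CI) \cite{ci} and Split
Covariance Intersection (SCI) \cite{sci}, the latter exploiting the
independence of the measurement noise. Optimality results for the fusion of two
estimators are given in \cite{reinhardt,trumpf} for CI and in
\cite{cros-opt,cros-rev} for SCI.

The price of this guarantee is that a measurement may bring nothing. Cros
\emph{et al.}\ \cite{cros} characterized this phenomenon for one linearized
distance measurement. They proved that SCI can reduce the trace, or the
determinant, of the bound of an agent if and only if the variance of the
helping agent along the line of sight is below an explicit threshold
\cite[Theorems 2 and 3]{cros}. Their argument shows that each cost is convex in
the SCI weight $\omega$, then examines its derivative at $\omega=0$. Most of
the work lies in the two convexity lemmas, which order the roots of quadratic
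polynomials and determine the signs in partial fraction expansions.

Related results are also of an analytic nature. Li \cite{li} proved the
convexity of the determinant cost for general SCI by bounding a second
derivative. Trumpf \emph{et al.}\ \cite{trumpf} gave equations for the optimal
CI weight with partial state estimates, a setting which contains the case of a
noiseless measurement. In that case, the two thresholds are also the classical
conditions under which a new point improves an experimental design
\cite{kw,fedorov}, usually derived from convexity and a directional derivative.

This paper gives a direct proof of the two theorems of \cite{cros}, in the
model of that paper. The filter, the thresholds and the rank-one formulas for
the costs all come from \cite{cros}; the contribution is the argument. Instead
of studying the shape of the cost, we solve the inequality ``the cost
decreases'' for each fixed weight. Both sides agree at $\omega=0$, so a factor
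$\omega$ cancels, and the thresholds are visible in what remains. The only
tools are the Cauchy--Schwarz inequality, the determinant of a rank-one update
and a geometric sum.

Section~\ref{sec:problem} sets the model and Section~\ref{sec:sci} recalls the
filter. The theorems are proved in Section~\ref{sec:useful} and discussed in
Section~\ref{sec:discussion}. Section~\ref{sec:conclusion} concludes.

\bigbreak
\noindent\textbf{Notation.}
We write $\tr M$, $|M|$ and $M\T$ for the trace, determinant and transpose of a
matrix, $\|\cdot\|$ for the Euclidean norm and $\E[\cdot]$ for the expectation.
The symbols $\preceq$ and $\prec$ refer to the Loewner order.

\section{Problem statement}\label{sec:problem}

The model and the terminology are those of \cite{cros}.

\begin{definition}
An estimator $(\hat x,P)$ of $x$ is \emph{consistent} if its error
$\tilde x=x-\hat x$ satisfies $\E[\tilde x]=0$ and
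$\E[\tilde x\tilde x\T]\preceq P$.
\end{definition}

Agents $A$ and $B$ have states $x_A,x_B\in\mathbb{R}^n$, $n\ge1$, and hold
consistent estimators $(\hat x_A,P_A)$ and $(\hat x_B,P_B)$, with $P_A$ and
$P_B$ positive definite. Nothing is known about the correlation of their
errors. After linearization, the distance measurement is
\[
  z=u\T(x_A-x_B)+\tilde z ,
\]
where $u$ is the fixed unit vector along the line of sight. The noise
$\tilde z$ is centered, has variance $\sigma_m^2\ge0$, and is independent of
$(\tilde x_A,\tilde x_B)$. Set
\[
  \sigma_A^2=u\T P_Au,\qquad \sigma_B^2=u\T P_Bu,\qquad v=P_Au .
\]
Agent $A$ corrects its estimate with a gain $w\in\mathbb{R}^n$:
\begin{equation}\label{eq:filter}
  \hat x_F=\hat x_A+w\left[z-u\T(\hat x_A-\hat x_B)\right].
\end{equation}
Covariance bounds are compared through a cost $J$ which is \emph{increasing},
meaning that $P\preceq Q$ implies $J(P)\le J(Q)$.\footnote{This is the property
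used in the proofs of \cite{cros}. The definition stated there is
$P\prec Q\Rightarrow J(P)<J(Q)$, which implies it when $J$ is continuous. The
trace and the determinant satisfy both.}

\begin{definition}
A consistent filter $(\hat x_F,P_F)$ for $A$ is \emph{pertinent} if
$J(P_F)<J(P_A)$.
\end{definition}

\begin{problem}\label{pb}
Decide from $P_A$, $P_B$, $u$ and $\sigma_m^2$ whether the best SCI filter for
$A$ is pertinent.
\end{problem}

\section{The SCI filter for a distance measurement}\label{sec:sci}

For a weight $\omega\in[0,1)$, introduce the two positive numbers
\begin{equation}\label{eq:sD}
  s=\sigma_B^2+\omega\sigma_m^2,\qquad D=\omega\sigma_A^2+(1-\omega)s .
\end{equation}
Both tend to $\sigma_B^2$ as $\omega\to0$. The \emph{SCI filter} of weight
$\omega$ \cite[Eq.~(12)]{cros} is \eqref{eq:filter} with the gain and the bound
\begin{equation}\label{eq:sci}
  w=\frac{\omega}{D}\,v,\qquad
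  \Psci(\omega)=\frac1{1-\omega}\left(P_A-\frac{\omega}{D}\,vv\T\right).
\end{equation}
The weight $\omega=0$ returns $(\hat x_A,P_A)$. The following property is due
to Julier and Uhlmann \cite{sci}. Its usual proof is included for completeness.

\begin{lemma}
Every SCI filter is consistent.
\end{lemma}
\begin{proof}
Let $0<\omega<1$. The error of the filter is $\tilde x_F=a+b-w\tilde z$, where
$a=(I-wu\T)\tilde x_A$ and $b=wu\T\tilde x_B$, so it is centered. Expanding
$cc\T\succeq0$ with $c=\omega a-(1-\omega)b$ gives
$(a+b)(a+b)\T\preceq aa\T/(1-\omega)+bb\T/\omega$. As $\tilde z$ is independent
of $(a,b)$,
\begin{align*}
  \E[\tilde x_F\tilde x_F\T]
  &\preceq\frac{(I-wu\T)P_A(I-wu\T)\T}{1-\omega}+\frac{s}{\omega}\,ww\T\\
  &=\frac1{1-\omega}\left(P_A-wv\T-vw\T+\frac D\omega\,ww\T\right)
  =\Psci(\omega).\qedhere
\end{align*}
\end{proof}

The \emph{optimal SCI filter} is obtained by minimizing $J(\Psci(\omega))$ over
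$[0,1]$, the cost at $\omega=1$ being understood as a limit, possibly
$+\infty$. For the trace and the determinant, this limit and the minimum exist,
since the cost is a positive rational function with no pole in $[0,1)$. If the
limit is smaller than $J(P_A)$, so is the cost at nearby weights. Hence the
optimal SCI filter is pertinent if and only if the filter of some weight
$\omega\in(0,1)$ is. We call such a weight \emph{pertinent}.

\section{Usefulness of the measurement}\label{sec:useful}

Throughout this section, $0<\omega<1$.

\subsection{Any increasing cost function}

Subtracting $P_A$ in \eqref{eq:sci} brings out the factor $\omega$:
\begin{equation}\label{eq:key}
  \Psci(\omega)-P_A=\frac{\omega}{1-\omega}\left(P_A-\frac{vv\T}{D}\right).
\end{equation}
The two general results \cite[Corollaries 1 and 2]{cros} follow at once.

\begin{proposition}\label{prop:general}
Let $J$ be increasing. If some weight is pertinent for $A$, then
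$\sigma_B^2<\sigma_A^2$.
\end{proposition}
\begin{proof}
For every vector $y$, the Cauchy--Schwarz inequality gives
$(y\T P_Au)^2\le\sigma_A^2\,y\T P_Ay$, that is, $vv\T\preceq\sigma_A^2P_A$. If
$\sigma_B^2\ge\sigma_A^2$, then $D\ge\sigma_A^2$ by \eqref{eq:sD}, and
\eqref{eq:key} shows that $\Psci(\omega)\succeq P_A$ for every $\omega$.
\end{proof}

\begin{corollary}
For increasing costs, at most one of the two agents has a pertinent SCI filter.
\end{corollary}
\begin{proof}
Otherwise Proposition~\ref{prop:general}, applied to each agent, would give
$\sigma_B^2<\sigma_A^2<\sigma_B^2$.
\end{proof}

\subsection{Case of the trace}

As in \cite{cros}, let $r_A=\|v\|^2/(\sigma_A^2\tr P_A)$.

\begin{theorem}[{\cite[Theorem 2]{cros}}]\label{thm:trace}
For $J=\tr$, the optimal SCI filter for $A$ is pertinent if and only if
$\sigma_B^2<r_A\sigma_A^2$.
\end{theorem}
\begin{proof}
Taking the trace of \eqref{eq:key}, the weight $\omega$ is pertinent if and
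only if $\tr P_A<\|v\|^2/D$, that is,
\begin{equation}\label{eq:test-trace}
  D<r_A\sigma_A^2 .
\end{equation}
If $\sigma_B^2<r_A\sigma_A^2$, this holds for small $\omega$, because
$D\to\sigma_B^2$. Conversely, suppose that it holds for some $\omega$. Then
$\sigma_A^2>\sigma_B^2$ by Proposition~\ref{prop:general}, so $D\ge\sigma_B^2$
by \eqref{eq:sD}, and therefore $\sigma_B^2<r_A\sigma_A^2$.
\end{proof}

\subsection{Case of the determinant}

\begin{theorem}[{\cite[Theorem 3]{cros}}]\label{thm:det}
For $J=|\cdot|$, the optimal SCI filter for $A$ is pertinent if and only if
$\sigma_B^2<\sigma_A^2/n$.
\end{theorem}
\begin{proof}
Apply $|I-pq\T|=1-q\T p$ to \eqref{eq:sci}. Since $v\T P_A^{-1}v=\sigma_A^2$,
\[
  \frac{|\Psci(\omega)|}{|P_A|}
  =\frac{1-\omega\sigma_A^2/D}{(1-\omega)^n}
  =\frac{s\,(1-\omega)^{1-n}}{\omega\sigma_A^2+(1-\omega)s}.
\]
This ratio is less than $1$ if and only if
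$s\left[(1-\omega)^{1-n}-(1-\omega)\right]<\omega\sigma_A^2$. The bracket
equals $\omega\sum_{k=0}^{n-1}(1-\omega)^{-k}$, so $\omega$ is pertinent if and
only if
\begin{equation}\label{eq:test-det}
  s\sum_{k=0}^{n-1}\frac1{(1-\omega)^k}<\sigma_A^2 .
\end{equation}
The left-hand side is always at least $n\sigma_B^2$, and it tends to
$n\sigma_B^2$ as $\omega\to0$. Hence \eqref{eq:test-det} has a solution if and
only if $n\sigma_B^2<\sigma_A^2$.
\end{proof}

\section{Discussion and numerical example}\label{sec:discussion}

The proofs above replace Lemmas 1 to 3 of \cite{cros}, as well as the Schur
complement computation behind its Corollary~1. They need no separate treatment
of $n=1$ or of $\sigma_m^2=0$. They do not establish the convexity of the
costs. That property is no part of the two theorems, but it remains useful for
computing the optimal weight.

In return, the tests \eqref{eq:test-trace} and \eqref{eq:test-det} decide the
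pertinence of each individual weight. The first can be rewritten as
\[
  s+\frac{\omega}{1-\omega}\,(1-r_A)\,\sigma_A^2<r_A\sigma_A^2 ,
\]
where $r_A\le1$, as is seen by taking the trace of
$vv\T\preceq\sigma_A^2P_A$. In this form and in \eqref{eq:test-det}, the
left-hand side is continuous and nondecreasing in $\omega$. For either cost,
the pertinent weights, if there are any, thus form an interval
$(0,\bar\omega)$. The noise enters only through the product
$\omega\sigma_m^2$. It can shorten this interval but cannot make it empty,
which explains why $\sigma_m^2$ is absent from both thresholds.

For instance, take the data of \cite[Fig.~1]{cros},
\[
  P_A=\begin{bmatrix}16&8\\8&9\end{bmatrix},\qquad
  P_B=\begin{bmatrix}1&1\\1&4\end{bmatrix},\qquad \sigma_m^2=1,
\]
with $u=(1,0)\T$. For the trace, the test reads $1+16\omega-\omega^2<12.8$, so
$\bar\omega=8-\sqrt{52.2}\approx0.775$. For the determinant, it reads
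$(1+\omega)(2-\omega)<16(1-\omega)$, so
$\bar\omega=(17-\sqrt{233})/2\approx0.868$.

The proof of Theorem~\ref{thm:trace} applies unchanged to the cost
$J(P)=\tr(WP)$, for any nonzero $W\succeq0$. A pertinent weight then exists if
and only if $\sigma_B^2<v\T Wv/\tr(WP_A)$. The two thresholds are instances of
this formula, with $W=I$ and $W=P_A^{-1}$ respectively.

Finally, we make explicit the link with experimental design. If
$\sigma_m^2=0$, then $\Psci(\omega)^{-1}=(1-\omega)M+\omega ff\T$, with
$M=P_A^{-1}$ and $f=u/\sigma_B$. This is the information matrix of a design in
which a mass $\omega$ has been moved to the point $f$. The conditions of
Theorems~\ref{thm:trace} and~\ref{thm:det} read $f\T M^{-2}f>\tr M^{-1}$ and
$f\T M^{-1}f>n$, which are the known improvement conditions for the A- and
D-criteria \cite{kw,fedorov}.

\section{Concluding remarks}\label{sec:conclusion}

For the trace and the determinant, Problem~\ref{pb} is settled by cancelling
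the weight in one scalar inequality. Like those of \cite{cros}, the results
concern SCI filters and a single linearized measurement. Whether SCI is the
best of all consistent linear fusions is a separate question, for which we
refer to \cite{cros-opt,cros-rev}. With several simultaneous measurements the
update generally has rank greater than one, and the computation given here does
not apply as it stands.

\end{document}
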